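# Chance and Mass in Large Populations: Computable Reachability Values under All Four Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsai, Phalakarn, Akshay and Hasuo give a Markov decision process (MDP) four semantics, by reading probabilities either as single coin tosses (*chance*) or as proportions (*mass*). A proportion stands for many individuals who toss their own coins. We study these individuals directly: $N$ fully observed, non-interacting tokens are steered by one global scheduler, with no time bound. The model covers all four semantics, as well as MDPs that mix chance and mass transitions. For a Lipschitz payoff on the final distribution, the optimal value converges as $N\to\infty$, but its limit can exceed the value given by the mass interpretation. Our main theorem identifies the limit. It is the least continuous function above the payoff that satisfies the usual supermartingale inequality and two further rules. For rational MDPs and computable Lipschitz payoffs, it follows that the limit is computable to any precision, although the mass value is not. Exact comparison with a threshold remains undecidable, and we obtain no complexity bound.

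## 1 Introduction

**Chance and Mass.** In the framework of Tsai et al. [11], the probabilities of the scheduler and of the transitions are each interpreted by chance or by mass. This gives the semantics (CS,CT), (MS,CT), (CS,MT) and (MS,MT), in which a *configuration*, that is, a distribution over states, evolves over time. We call these semantics *fluid*. Beyond the conventional case (CS,CT), their reachability problems are hard, and the algorithms of [11] come with soundness guarantees only.

The mass interpretation is meant to describe cells, robots or examinees, and such populations are finite. This raises two questions. Does the fluid semantics predict what a large population can reach? If it does not, can the right answer be computed?

**Examples.** With unbounded time, the answer to the first question is no. Both examples below use mass-interpreted transitions.

*Waiting.* One action sends each of two states to $\frac12|q_1\rangle+\frac12|q_2\rangle$. The fluid stays evenly split forever. A finite population almost surely has all its tokens in $q_1$ at some time.

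*Rare instructions.* Action $a$ does nothing, and $b$ sends $s$ to $\frac12|l\rangle+\frac12|r\rangle$. A third action makes $l$ win and $r$ lose, and a fourth does the opposite. All other transitions are self-loops. At most half of the fluid wins. In a population, the scheduler can broadcast $(1-\varepsilon)a+\varepsilon b$, wait for one token to leave $s$, and rescue it. Nearly all tokens then win. If $b$ also destroys tokens in some other state, the scheduler faces a trade-off that survives as $\varepsilon\to0$.

**Contributions.** We show that effects of these kinds account for the whole difference (see Table 1).

1. We give one population model for all four semantics and for mixtures of chance and mass transitions (Sec. 3).
2. For Lipschitz payoffs, we give a sound and complete proof rule for upper bounds on the limit value (Thm. 9). It adds *reversible rearrangements* and *drifts* to the fluid dynamics.
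3. We show that both additions can be computed. Hence, for rational models and computable Lipschitz payoffs, so can the limit value and a population size from which it is accurate (Thm. 13).

| Semantics | Fluid reachability (known) | Population limit (this paper) |
|---|---|---|
| (CS,CT) | Ptime from a single state [11] | approximable |
| (MS,CT) | #P-hard [11] | approximable |
| (CS,MT), (MS,MT) | not approximable (Sec. 5) | approximable; exact threshold undecidable |
| mixed transitions | not approximable | approximable; exact threshold undecidable |

*Table 1. Actions are global. The last column concerns computable Lipschitz payoffs.*

**Related Work.** Population control originates with Bertrand et al. [2]. For independent random tokens that all receive the same action, Colcombet, Fijalkow and Ohlmann [3] decide whether every finite population can be brought entirely to a target with probability one. Gimbert, Mascle and Totzke [8] show that this problem is EXPTIME-complete. These are the closest results. They are qualitative, and they involve neither mass-interpreted schedulers nor shared randomness. We use the sequential flow theorem of [3], adapt our second example from there, and simulate imaginary tokens as in [8].

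Mean-field control proves convergence to the fluid value for discounted objectives [1, 9], where the effects above disappear. The description of a value as a least excessive majorant goes back to Dubins and Savage [7]. Lem. 10 is a controlled counterpart of Crane's decomposition of exchangeable Markov processes into individual and collective jumps [5]. Lem. 11 uses the limit-sure fixed point of de Alfaro, Henzinger and Kupferman [6]. The penalization in the proof of Thm. 9 is a standard device from variational principles and viscosity solutions.

## 2 Preliminaries

**Distributions and Matrices.** We write $\mathcal D(Q)$ for the distributions on a finite set $Q$, viewed as row vectors with the $\ell_1$ norm. The Dirac distribution at $q$ is $|q\rangle$.

For $X\subseteq Q$, an *$X$-matrix* is a stochastic matrix with rows $X$ and columns $Q$. It is *square* if its nonzero columns lie in $X$. The identity is $I$. The norm of a matrix is the largest norm of a row, and its *support* is the set of positions of its nonzero entries. We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z\mathbf 1_{\mathcal A}]$.

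**Downward-closed Sets.** By Dickson's lemma, a downward-closed subset of $\mathbb N^\Theta$, with $\Theta$ finite, is represented by the finitely many minimal elements of its complement. Descending chains of such sets stabilize. A *flow* is a matrix in $\mathbb N^{\Theta\times\Theta}$. It leads from its vector of row sums to its vector of column sums.

**Theorem 1** ([3, Secs. 3 and 6])**.** *Given downward-closed sets of flows and of target vectors, one can compute the set of vectors from which a finite sequence of these flows leads to a target.*

## 3 A Population Framework for Chance and Mass

**Definition 2 (CM-MDP).** A *CM-MDP* consists of:

- finite sets $Q$ of states, $\mathsf{Act}$ of actions and $O$ of *public outcomes*;
- a rational distribution $p$ on $O$ with full support;
- rational stochastic matrices $M_{a,o}$ on $Q$;
- a set $\Sigma$ of *broadcasts*, which is either $\mathcal D(\mathsf{Act})$ (a mass scheduler) or the set of Dirac distributions (a chance scheduler).

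Put $M_{\sigma,o}=\sum_a\sigma(a)M_{a,o}$. In the fluid semantics, broadcast $\sigma$ takes $d$ to $dM_{\sigma,o}$ with probability $p(o)$. Schedulers may randomize their choice of broadcast.

**Example 3 (the four semantics).** Let $(Q,\mathsf{Act},\delta)$ be an MDP. For MT, take a single outcome and the usual transition matrices. For CT, an outcome is a function $o:Q\times\mathsf{Act}\to Q$ whose values are drawn independently from the $\delta(q,a)$, and $M_{a,o}$ sends $q$ to $o(q,a)$. The two choices of $\Sigma$ then give the four configuration Markov chains of [11].

**Definition 4 (populations).** A *population* is a tuple $x\in Q^N$ of token states, with empirical distribution $\hat x$. In each round the scheduler either stops or chooses $\sigma\in\Sigma$. Two things then happen.

1. *Draw.* Every token independently draws an action from $\sigma$. This gives a *drawn population* in $(Q\times\mathsf{Act})^N$.
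2. *Move.* One outcome $o\sim p$ is drawn. Every token at $(q,a)$ independently moves according to $M_{a,o}(q,\cdot)$.

The scheduler observes everything and must stop almost surely. For a payoff $\varphi:\mathcal D(Q)\to\mathbb R$, let $v(x)$ be the supremum of the expected payoff of the final empirical distribution.

**Proposition 5 (population value).** *If $\varphi$ is $L$-Lipschitz, there is an $L$-Lipschitz function $V=V_\varphi$ such that $\max_{x\in Q^N}|v(x)-V(\hat x)|\to0$. Moreover, $V(\hat x)\le v(x)+L\sqrt{|Q|/N}$.*

All proofs are in Appendix A.

## 4 Completing the Fluid Semantics

### 4.1 Reversible Matrices and Drifts

Let $\mathcal L(x)$ be the closure of the set of laws of the final population, over all schedulers started at $x$. Here we also allow starting and stopping at drawn populations. The set $\mathcal L(x)$ is compact and convex. We say that $x$ *forces* a set of populations if some law in $\mathcal L(x)$ is concentrated on it.

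Tokens may carry a fixed *color* in $Q$. A token is *at home* if its state equals its color, and *away* otherwise. Its *type* consists of its color and its state, including the drawn action if there is one. A *pattern* is a set of types, either all drawn or all undrawn.

**Definition 6 (reversibility).** A pattern is *returnable* if every finite population with types in it can force all its tokens home. A pattern $R\subseteq Q\times Q$ is *reversible* if both $R$ and its transpose are returnable. An $X$-matrix is reversible if its support is.

**Definition 7 (leader laws).** A *node* $(q,R)$ describes the populations with one distinguished token, the *leader*, at $q$, and any finite number of other tokens with types in $R$. Either $q$ and $R$ are both drawn or neither is.

Let $\Gamma_X(q,R)$ be the set of $g\in\mathcal D(X)$ with the following property. For each such population $x$, some law in $\mathcal L(x)$ gives the leader the final law $g$ and brings all other tokens home. This set is compact and convex, and may be empty.

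**Definition 8 (drifts).** A *drift* on $X$ is an $X\times X$ matrix $G$ of one of two kinds.

- *Isolation.* One row $i$ equals $g-|i\rangle$, where $g\in\Gamma_X(i,\{(j,j):j\in X\})$. The other rows are zero.
- *Deviation*, for mass schedulers only. Let $A$ be a reversible $X$-matrix with support $R$, and let $a\ne b$ be actions. Suppose that $R^a=\{(i,(q,a)):(i,q)\in R\}$ is returnable. Choose $g_{i,q}\in\Gamma_X((q,b),R^a)$ for every $(i,q)\in R$. Row $i$ is $\sum_qA(i,q)g_{i,q}-|i\rangle$.

Let $\mathcal K(X)$ be the closed convex cone generated by the drifts on $X$.

An isolation drift processes chosen tokens one at a time. In a deviation drift the scheduler cannot choose who receives the rare instruction $b$, so the rows are coupled.

### 4.2 The Proof Rule

**Theorem 9 (main theorem).** *For every CM-MDP and every Lipschitz payoff $\varphi$, the population value $V_\varphi$ is the least continuous $f\ge\varphi$ that satisfies the following, for all nonempty $X\subseteq Q$ and $d\in\mathcal D(X)$.*

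1. *$f(d)\ge\sum_op(o)f(dM_{\sigma,o})$ for every $\sigma\in\Sigma$.*
2. *$f(d)=f(dA)$ for every reversible $X$-matrix $A$.*
3. *$f(d)\ge f(de^{tG})$ for every drift $G$ on $X$ and every $t\ge0$.*

The main ingredient describes small changes of a large population. Call a law $\mu$ on $X$-matrices *realizable* if, for all $N$ and $x\in X^N$, the following experiment has its law in $\mathcal L(x)$: draw $A\sim\mu$, then move all tokens independently by $A$. Let $\mathcal S(X)$ be the set of realizable laws.

**Lemma 10 (small changes).** *Let $P_m$ be random $X$-matrices with realizable laws. Put $D_m=\|P_m-I\|$ and suppose $0<\eta_m=\mathbb ED_m\to0$. Suppose that, for some $\theta_0>0$, $P_m$ is square whenever $D_m\le\theta_0$. Then the following hold along a subsequence, with $\theta$ avoiding a countable set.*

*(a) The limit $G=\lim_{\theta\to0}\lim_m\eta_m^{-1}\mathbb E[P_m-I;D_m\le\theta]$ exists and lies in $\mathcal K(X)$.*

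*(b) For every $z\in\mathcal D(X)$,*
$$\limsup_{\theta\to0}\limsup_m\eta_m^{-1}\mathbb E[V(zP_m)-V(z);D_m>\theta]\le0.$$

Thus small changes are drifts to first order, and rare large changes cannot compensate for an unprofitable drift.

## 5 Algorithms and Complexity

**Lemma 11 (forcing).** *Given a downward-closed set $F$ of vectors of type counts, the set of populations that force $F$ is downward closed and computable. In particular, returnability and reversibility are decidable.*

**Lemma 12 (computing leader laws).** *Emptiness of $\Gamma_X(q,R)$ is decidable. If the set is nonempty, it can be computed to any precision in the Hausdorff distance.*

Finite populations now give upper bounds on $V$, and iterating the three rules gives lower bounds. By Thm. 9 these bounds meet.

**Theorem 13 (computability).** *Given a CM-MDP, a computable payoff $\varphi$ with a Lipschitz constant $L$, a rational $d$ and a rational $\varepsilon>0$, one can compute $V_\varphi(d)$ within $\varepsilon$. One can also compute $N_0$ such that $|v(x)-V_\varphi(\hat x)|\le\varepsilon$ for all populations of size at least $N_0$.*

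The next corollary covers the finitely generated monotone targets of [11].

**Corollary 14 (threshold reachability with tolerance).** *Let $H\subseteq\mathcal D(Q)$ be a nonempty finite union of rational polytopes, and let $d,\xi$ and $\varepsilon>0$ be rational. One can compute $N_0$ and select one of the following statements that holds for all $N\ge N_0$ and all $x\in Q^N$ with $\|\hat x-d\|\le|Q|/N$.*

- *Some scheduler comes within $\varepsilon$ of $H$ with probability at least $\xi-\varepsilon$.*
- *Every scheduler reaches $H$ with probability less than $\xi$.*

Thm. 13 has no fluid counterpart. With one public outcome and a linear payoff, the fluid value is the value of a probabilistic automaton. This holds for mass schedulers too, since the payoff is multilinear in the broadcasts. By Condon and Lipton [4], one cannot distinguish value above $0.99$ from value at most $0.01$; see [10, Thm. 7].

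The approximation in Thm. 13 cannot be replaced by exact comparison.

**Proposition 15.** *For either kind of scheduler, it is undecidable whether $V_\varphi(d)>\frac12$, even with one public outcome and a rational linear payoff.*

## 6 Conclusion

Over an unbounded horizon, the mass interpretation misses two abilities of finite populations: reversible rearrangements and drifts. Adding them gives the exact large-population value and makes it computable, however chance and mass are assigned. Our proof uses compactness and yields no bound on the running time. Such a bound, and an extension to reach-avoid objectives, remain to be found.

## A Omitted Proofs

### A.1 Tools

Laws in the sets $\mathcal L(\cdot)$ can be composed, by running one scheduler after another. We use two further principles throughout.

**Sampling.** A scheduler for a population yields one for any subpopulation, by simulating the missing tokens. We may choose the subpopulation at random, with prescribed initial types and independently of the run. It is then still a random sample after conditioning on the whole run.

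**Retrying.** Suppose $(1-s)\lambda'+s\lambda''\in\mathcal L(x)$ with $s>0$, and every population charged by $\lambda'$ forces $x$. Then $\lambda''\in\mathcal L(x)$, by returning to $x$ and repeating. Since $\mathcal L(x)$ is closed, errors of size $o(s)$ along a sequence do no harm.

**Lemma 16.** *Fix a population $x_0$. Let $E$ consist of the populations $y$ such that $x_0$ and $y$ force each other. There is $C$ such that, under every scheduler from $x_0$,*
$$\mathbb P(\text{leave }E)\le C\,\mathbb P(\text{do not end at }x_0).$$

*Proof.* Otherwise some $y\notin E$ is visited with probabilities $s_m>0$, while the failure probabilities are $o(s_m)$. Conditioning on the visit shows that $y$ forces $x_0$. Stopping at $y$ and retrying shows that $x_0$ forces $y$. ∎

The *empirical matrix* of a run has, as row $i$, the empirical distribution of the tokens that started at $i$. The sets $\mathcal S(X)$ are convex and weakly compact. All conditions under which we select laws below are Borel, so the selections can be made measurable by the Jankov–von Neumann theorem.

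**Lemma 17.**

*(a) Every weak limit of laws of final empirical matrices is realizable, provided the number of tokens at each state of $X$ tends to infinity.*

*(b) Every law in $\mathcal S(X)$ is a restriction of one in $\mathcal S(Q)$.*

*(c) Let $A$ have a realizable law. Given $A$, let $B$ have a realizable law, with rows indexed by the nonzero columns of $A$. Then $AB$ has a realizable law.*

*(d) If in (c) we have $zAB=z$ almost surely, where $z$ has support $X$, then $A$ is almost surely reversible.*

*Proof.* Part (a) follows by sampling. For (b), add tokens outside $X$, ignore them, and apply (a).

For (c), extend the conditional laws to laws $\nu_A\in\mathcal S(Q)$. Suppose first that $\nu_A$ is continuous in $A$. Realize the first law on a large population, read off the empirical matrix $\hat A$, and realize $\nu_{\hat A}$. The law of large numbers and (a) give the claim. In general, a measurable map into the compact convex set $\mathcal S(Q)$ is an almost-everywhere limit of continuous ones.

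For (d), the Markov chain that $AB$ induces on $X^N$ preserves $z^{\otimes N}$, so all its states are recurrent. Starting from $x_0$, every population of positive probability after $AB$ therefore forces $x_0$. The same then holds after $A$. By retrying, $x_0$ forces each of the latter populations. If $R$ is the support of $A$ with positive probability, these include all placements of the tokens with types in $R$. ∎

**Proof of Prop. 5.** Define
$$V(d)=\max_{\mu\in\mathcal S(Q)}\int\varphi(dA)\,d\mu(A).\tag{1}$$
This function is $L$-Lipschitz. If $N$ tokens move independently by $A$, their empirical distribution is within $\sqrt{|Q|/N}$ of $\hat xA$ in expectation. This gives the stated inequality.

Conversely, let $\hat x_N\to d$ and take nearly optimal schedulers. Add $\lceil\sqrt N\rceil$ ignored tokens at each state. Lem. 17(a) gives $\limsup v(x_N)\le V(d)$. Uniformity follows by compactness. ∎

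By (1) and Lem. 17, $\mathbb EV(dA)\le V(d)$ whenever $A$ has a realizable law.

The values of finite populations are computable. For rational payoffs they form the least solution of Bellman inequalities that are first-order over the reals, and other computable payoffs can be rounded.

### A.2 Proof of Lem. 11

Treat draws and moves as separate transitions. For a downward-closed $Y$, call a transition $x\to x'$ with $x\in Y$ *admissible* if
$$\inf_\sigma\frac{\mathbb P_\sigma(\text{next population}\notin Y)}{\mathbb P_\sigma(x\to x')}=0,$$
where $\sigma$ ranges over broadcasts with positive denominator. Deleting tokens preserves admissibility.

Let $Y_0$ contain all populations. Let $Y_{j+1}$ contain those with a path to $F$ that is admissible for $Y_j$. These sets are downward closed and decrease, so they stabilize at some $Y$.

*Every $x\in Y$ forces $F$.* Attempt an admissible path, choosing its broadcasts in reverse order. At each step, make the displayed ratio much smaller than the probability of completing the remaining steps. The attempt then leaves $Y$ with at most $\varepsilon$ times its success probability. After any other departure from the path, begin a new attempt. There are finitely many populations of the given size, so the total failure probability is at most $\varepsilon$.

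*No $x\notin Y$ forces $F$.* Assume this for populations outside $Y_j$. Within $Y_j\setminus Y_{j+1}$, for a fixed population size, each step enters $Y_{j+1}\supseteq F$ with at most a constant times its probability of leaving $Y_j$. Outside $Y_j$, the success probability is bounded away from one. The same therefore holds in $Y_j\setminus Y_{j+1}$.

*Effectiveness.* By Thm. 1 it suffices to compute the admissible flows. Since they form a downward-closed set, it suffices to define them in Presburger arithmetic. A move, or a draw under a chance scheduler, is admissible exactly when it is possible and no alternative result leaves $Y_j$.

Consider a draw under a mass scheduler, and let $m(y)$ be the vector of action counts of a drawn population $y$. List the minimal drawn populations $y\notin Y_j$ that a subpopulation of $x$ can produce. Up to factors depending only on $x$, the ratio is $\max_y\prod_a\sigma(a)^{m(y)_a-m(x')_a}$. Taking logarithms, its infimum is zero exactly when some $w\ge0$ with a zero coordinate satisfies $w\cdot m(x')<w\cdot m(y)$ for all listed $y$.

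By linear programming duality, this says that, after deleting some coordinate, $m(x')$ dominates no convex combination of the $m(y)$. There are finitely many possible lists, so this condition is Presburger. ∎

### A.3 Proof of Lem. 12

The set $\Gamma_X(s)$ is the decreasing intersection of the compact sets obtained by requiring Def. 7 only for $n$ tokens of each type. So Lem. 11, with a fresh color for the leader, decides emptiness. It remains to compute the support function.

Fix a rational $r\in[0,1]^X$. For a population $x$ with a leader, let $u(x)$ be the best expected payoff $r$ of the leader, over laws in $\mathcal L(x)$ that put it in $X$ and everyone else at home. Put $u(x)=-\infty$ if there is no such law. Adding tokens cannot increase $u$.

For a node $s$, let $u(s)$ be the infimum over its populations. Then $u(s)=\max_{g\in\Gamma_X(s)}g\cdot r$. Larger populations and larger finite penalties for failure give computable upper bounds converging to $u(s)$.

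For lower bounds, let $w$ be the least function from nodes to $[0,1]\cup\{-\infty\}$ satisfying three conditions.

- $w(q,R)\ge r(q)$ if $q\in X$ and all types in $R$ are at home.
- At a drawn node, $w((q,a),R)\ge\sum_{o,q'}p(o)M_{a,o}(q,q')\,w(q',R_o)$. Here $R_o$ consists of the possible successors of $R$ under $o$, and terms of weight zero are omitted.
- $w(s)\ge\min_{\mathcal G}w$ if every population of $s$ forces the union of the nodes in $\mathcal G$.

Iteration from $-\infty$ converges to $w$, and is effective by Lem. 11. The function $u$ satisfies these conditions. It satisfies the second with equality, because a large population fills every type of $R_o$ with high probability. So $w\le u$, and $w\ge0$ wherever $u>-\infty$. We show that $w=u$.

Suppose $\Delta=\max(u-w)>0$, over nodes with $u>-\infty$. Let $c$ be the least value of $u$ at a maximizer. Put
$$\mathcal G=\{w>c-\Delta\},\qquad \mathcal N=\{u=c\}\setminus\mathcal G\neq\emptyset .$$
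Nodes with $u>c$ lie in $\mathcal G$. All successors of a drawn node in $\mathcal N$ have $u\ge c$. Otherwise one of them would have $u-w<\Delta$, and the second condition would put the node in $\mathcal G$.

**Claim.** *From every population of a node in $\mathcal N$, some law in $\mathcal L$ ends in nodes of $\mathcal N\cup\mathcal G$, and in a node of $\mathcal G$ with positive probability.*

Repeating such laws forces $\mathcal G$. The third condition then gives $\mathcal N\subseteq\mathcal G$, a contradiction. So it suffices to prove the claim.

**Step 1: A large run.** Let $Y=\{x:u(x)\ge c\}$. Its complement has finitely many minimal elements, so $u\le c-\gamma$ outside $Y$ for some $\gamma>0$.

Start from a node in $\mathcal N$ with $N$ tokens of each type, and let $N\to\infty$. For a population $x$, let $s(x)$ and $s'(x)$ be the nodes that keep the types with at least $N^{1/2}$ and $N^{2/3}$ tokens, respectively. Let $\tau$ be the first time that $x\notin Y$, or $s(x)\in\mathcal G$, or the scheduler stops. For large $N$, $x\in Y$ implies $u(s(x))\ge c$. Thus $s(x)\in\mathcal N$ before $\tau$.

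Choose the scheduler sufficiently close to an optimal law, depending on $N$. Outside an event of probability $o(1)$, the value $u(x_\tau)$ is then finite, and its expectation is at least $c-o(1)$. Leaving $Y$ yields at most $c-\gamma$, and stopping successfully outside $\mathcal G$ yields at most $c-\Delta$. Hence, for a constant $\varepsilon>0$,
$$\mathbb P(x_\tau\in Y,\ s(x_\tau)\in\mathcal G)\ge3\varepsilon.\tag{2}$$

We have $u(x_\tau)\le u(s'(x_\tau))+o(1)$. On the other hand, a sample of fixed size lies in $s'(x_\tau)$ with probability $1-o(1)$, and may continue optimally from there. So the expectation of $u(s'(x_\tau))$ is at most $c+o(1)$. It follows that
$$\mathbb P(x_\tau\notin Y,\ u(s'(x_\tau))\ge c)=o(1).\tag{3}$$

**Step 2: Only the leader's draws cause exits.** After a move, the pattern of $s'(x_\tau)$ is contained in that of the corresponding successor of $s(x_{\tau-1})$. By (3), moves leave $Y$ with probability $o(1)$.

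For a draw at time $t<\tau$, let $e_t(b)$ be the probability of leaving $Y$, given that the leader draws $b$. Split the other tokens at random into two halves, independently of the run. By (3), except with probability $o(1)$, an exit takes both halves, each with the leader, outside $Y$. Given the leader's draw, the halves draw independently, so this has probability at most $e_t(b)^2$. Therefore
$$\mathbb E\sum_{t<\tau}\sum_b\sigma_t(b)\,e_t(b)(1-e_t(b))=o(1).$$

Call $b$ *harmful* if $e_t(b)\ge\frac12$, and let $h_t$ be the weight of the harmful actions in $\sigma_t$. Except with probability $o(1)$, the run leaves $Y$ exactly when the leader draws a harmful action. Also $\mathbb E\sum_{t<\tau}h_t\le2$.

**Step 3: A sample can avoid harmful actions.** Put $\Pi_t=\prod_{t'<t}(1-h_{t'})$. For each token, the indicator that it has avoided harmful actions, divided by $\Pi_t$, is a martingale while $\Pi_t>0$. Hence the leader avoids them and $\Pi_\tau<\varepsilon$ with probability at most $\varepsilon$.

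Stop these martingales just before $\Pi_t$ falls below $\varepsilon$. They have second moments at most $1/\varepsilon$, and they are uncorrelated for distinct tokens. By Chebyshev's inequality, on $\{\Pi_\tau\ge\varepsilon\}$ at least a fraction $\varepsilon/2$ of each initial type avoids harmful actions, except with probability $o(1)$.

Now sample $n$ tokens and add the leader. By (2), with probability bounded below independently of $N$, none of them draws a harmful action and they end in a node of $\mathcal G$.

Control the sample as follows. Before each draw, stop with probability $1-(1-h_t)^{n+1}$. Otherwise broadcast $\sigma_t$ conditioned on the harmless actions, while the simulated tokens use $\sigma_t$. This reproduces the run until $\tau$, or until just before a sampled token would draw a harmful action.

An early stop finds the sample outside $s(x_t)$ with probability at most $(n+1)\,\mathbb E\sum_th_t\cdot O(n/\sqrt N)=o(1)$. The remaining exits from $Y$ have probability $o(1)$. Letting $N\to\infty$ proves the claim. ∎

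### A.4 Proof of Lem. 10

Put $k=|X|$ and drop the index $m$. By Helly's selection theorem, pass to a subsequence on which $\mathbb E[P-I;D\le\theta]/\eta$ and $\mathbb E[D;D\le\theta]/\eta$ converge. Use only continuity points $\theta$ of the limits. Monotonicity in $\theta$ shows that $G$ exists.

If events $\mathcal A$ have probability $O(\eta)$, then
$$\limsup_m\mathbb E[D;D\le\theta,\mathcal A]/\eta\le\omega(\theta),\tag{4}$$
where $\omega(\theta)=\lim_{\theta'\to0}\lim_m\mathbb E[D;\theta'<D\le\theta]/\eta$ tends to zero with $\theta$. Indeed, the part with $D\le\theta'$ contributes at most $\theta'\cdot O(\eta)$. The bound (4) does not depend on the constant in $O(\eta)$.

Choose constants in the order
$$\theta\gg1/n\gg\alpha\gg\beta\gg\zeta\gg\kappa\gg\chi,$$
each sufficiently small given the earlier ones, and then let $m\to\infty$. A quantity is *negligible* if its ratio to $\eta$ can be made arbitrarily small in this way.

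Realize $P$ on $N=N_m\to\infty$ tokens of each color in $X$, started at home. We can arrange that, outside probability $\eta^2$, the empirical matrix is within $\eta^2$ of $P$ and has no additional nonzero column. We identify the two matrices, suppressing errors $o(\eta)$.

**Step 1: Stopping times.** Reveal each round in three stages:

1. the scheduler's decision and the frequencies $\hat\sigma$ of the drawn actions;
2. which token drew which action, an assignment that is uniform given $\hat\sigma$;
3. the move.

Let $\mathcal F_t$ be this filtration. Given $\hat\sigma$, the draws of a fixed number of tokens are within $o(1)$ of independent draws from $\hat\sigma$. So at every stage, the conditional final law of a sample at $y$ is within $o(1)$ of $\mathcal L(y)$.

Define the martingales
$$H(t)=\mathbb E[D\mid\mathcal F_t],\qquad h_j(t)=\mathbb P(j\text{ ends away}\mid\mathcal F_t)+H(t).$$
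The average of the $h_j$ is at most $2H$. After a first stage, let $h_j^b$ be $h_j$ conditioned also on $j$ drawing $b$. Call $b$ *frequent* if $\hat\sigma(b)\ge\alpha$, and *rare* if $0<\hat\sigma(b)<\alpha$. Define the following notions by induction on time.

- A rare action $b$ is *costly* if at least a fraction $\alpha$ of all tokens are quiet and have $h_j^b\ge\beta$.
- A quiet token $j$ *jumps* if it draws a rare $b$ that is costly or has $h_j^b>\kappa$.
- Token $j$ is *quiet* before the first time $T_j$ at which it jumps or $h_j>\kappa$.

Each token jumps at most once. Optional stopping therefore gives
$$\mathbb E\sum_t\sum_{b\text{ costly}}\hat\sigma_t(b)\le\frac{2\eta}{\alpha\beta}.\tag{5}$$
For a random token $j$ of any color, it also gives $\mathbb P(T_j<\infty)=O(\eta)$, with a constant independent of $\chi$.

At an undrawn population, let $R_t$ be the set of types held by at least a fraction $\zeta$ of their color. Let $T$ be the first time that $H>\chi$, or more than a fraction $\chi$ of the tokens are not quiet, or $R_t$ is not reversible.

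Then $\mathbb P(T<\infty)=O(\eta)$. For the first two conditions, use Doob's and Markov's inequalities. An irreversible pattern has a finite witness outside the set $E$ of Lem. 16. A random sample matches that witness with probability bounded below, so Lem. 16 handles the third condition.

**Step 2: Safe stages.** Consider a sample of at most $kn+1$ tokens, with home population $x_0$, current population $x_t$, and $E$ as in Lem. 16. It leaves $E$ with probability at most $C_n\eta$. Say that it *fails* if it does not end at $x_0$.

(★) *Suppose $x_t\in E$ and the conditional failure probability is at most $2\beta$. Then every next population obtained without a sampled token drawing a rare action lies in $E$.*

Indeed, each such population has conditional probability bounded below in terms of $n$ and $\alpha$. A population that does not force $x_0$ fails with probability bounded below in terms of $n$. As $\beta$ is small, all these populations force $x_0$. Broadcasting only frequent actions and retrying shows that $x_0$ forces each of them.

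**Step 3: Proof of (b).** Sample $n$ tokens whose color frequencies are within $k/n$ of $z$. The event $D>\theta$ implies $T<\infty$ and has probability at most $\eta/\theta$. Its intersection with the sample leaving $E$ before $T$ has probability at most $C_n\eta\chi/\theta$.

Given the run, the other conditions of (★) hold at the stage leading to $T$, except with probability $O(n\alpha+n\chi/\beta)$. So $\mathbb P(D>\theta,\ x_T\notin E)$ is negligible.

Since $x_0$ forces every member of $E$,
$$\mathbb E[v(x_{\rm end})-v(x_0);\ T<\infty,\ x_T\in E]\le o(\eta).$$
Moving one token changes $v$ by at most $2L/n$, because the scheduler can simulate it in its old position. By (4), the part of this expectation with $D\le\theta$ is negligible. On $D>\theta$, Prop. 5 lets us replace the integrand by $V(zP)-V(z)$, with an average error tending to zero as $n\to\infty$. This proves (b).

**Step 4: Localizing (a).** Let $j$ be a random token of color $i$, with final state $q_j$. Let $\mathcal J$ be the event that $T_j<T$, or that $j$ jumps at time $T$.

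Before $T$, costly actions have frequency at most $2\chi/(\alpha\beta)$. For any action $b$, its frequency times the fraction of tokens with $h_j^b>\kappa$ is at most $2\chi/\kappa$, so one of the two factors is at most $\sqrt{2\chi/\kappa}$. Hence the fraction of tokens jumping at time $T$ is at most some $\chi'$ that tends to zero with $\chi$. This gives
$$\mathbb E[D;\mathcal J]\le\chi\,\mathbb P(T_j<\infty)+k\chi'\eta.\tag{6}$$
This stays negligible after multiplication by any constant independent of $\chi$.

If $j$ ends away and $\mathcal J$ fails, then $T<\infty$. By (4) and (6), row $i$ of $\eta G$ differs negligibly from $\mathbb E[\,|q_j\rangle-|i\rangle;\mathcal J]$. We split this expectation according to whether $j$ jumps by a costly action.

**Step 5: Costly jumps give deviation drifts.** Their contribution is
$$\mathbb E\sum_{t<T}\sum_{b\text{ costly}}\hat\sigma_t(b)\,G_{t,b}.$$
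Here row $i$ of $G_{t,b}$ is the average, over tokens $j$ of color $i$, of
$$\mathbf 1[j\text{ quiet}]\ \mathbb E[\,|q_j\rangle-|i\rangle\mid\mathcal F_t,\ j\text{ draws }b].$$

Let $a$ be the most frequent action. With conditional probability $1-o(1)$, each type of $R_t^a$ receives at least a fraction $\zeta/(2|\mathsf{Act}|)$ of its color. Sampling from these types and using $H\le\chi$ shows that $R_t^a$ is returnable.

The same sampling applies given that a token $j$ at $q$ draws $b$. By compactness there is $\delta>0$, independent of $\chi$, with the following property. If $\mathbb E[D\mid\mathcal F_t,\ j\text{ draws }b]\le\delta$, then the conditional law of $q_j$ is within $\zeta$ of $\Gamma_X((q,b),R_t^a)$. Here we use that $q_j\notin X$ requires $D>\theta_0$.

Call $j$ *good* if it satisfies this bound, is quiet, and has its type in $R_t$. The empirical matrix of the good tokens is reversible. By convexity of $\Gamma_X$, the distance from $G_{t,b}$ to $\mathcal K(X)$ is at most a constant times $\zeta$ plus a constant times the fraction of other tokens. This bound is trivial if some color has no good token. By (5) and (6), the total error is
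$$O\big((\zeta+\chi)\eta/(\alpha\beta)+\mathbb E[D;\mathcal J]/\delta\big),$$
summed over colors, which is negligible.

**Step 6: The rest gives isolation drifts.** Sample $j$ together with $n$ other tokens of each color, and put $t=T_j-1$. The probability that the sample leaves $E$ before $T_j$ and $j$ ends away is at most $C_n\eta\kappa$. So we may assume $x_t\in E$.

Given the run and $j$, the following hold except with probability $O(n\alpha+n^2\kappa/\beta)$. The exceptions therefore contribute negligibly to the probability that $j$ ends away.

1. The failure probability given $\mathcal F_t$ is at most $2\beta$, and no other sampled token draws a rare action at this stage.
2. If $j$ draws a rare, non-costly $b$, then for each other sampled token $l$, the failure probability given $\mathcal F_t$ and that $l$ draws $b$ is at most $2\beta$.
3. If moreover $h_j^b\le\kappa$, the same bound holds for $l=j$.

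Items 1 and 3 follow from Markov's inequality. In item 2, we typically have $h_l^b<\beta$, because $b$ is not costly and few tokens are not quiet. To bound the failures of the remaining tokens, note that the number of tokens drawing $b$ is known at time $t$. Averaging the conditioning "$l$ draws $b$" over all $l$ thus gives back the law given $\mathcal F_t$. Markov's inequality applies again, since $h_j(t)\le\kappa$ and $H(t)\le\chi$.

If $j$ draws no rare action at this stage, (★) shows that $x_0$ forces $x_{T_j}$.

Otherwise $j$ draws a rare $b$. As in (★), the drawn population forces $x_0$ whenever all draws are frequent, or the only exception is one token $l\ne j$ drawing $b$. Let $\sigma'$ be $\hat\sigma$ conditioned on the frequent actions. Broadcast $(1-\varepsilon)\sigma'+\varepsilon b$, retry until $j$ draws $b$, and let $\varepsilon\to0$. Two simultaneous draws of $b$ have probability $O(\varepsilon^2)$. So the law in which $j$ draws $b$, and the others draw independently from $\sigma'$, belongs to $\mathcal L(x_0)$.

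- If $h_j^b>\kappa$, then drawing $b$ always makes $j$ jump. The law just obtained is within $o(1)$ of the actual law, given $\mathcal F_t$, this jump, and that the others draw frequent actions.
- If $h_j^b\le\kappa$, item 3 shows that all populations charged by this law force $x_0$. Retrying shows that $x_0$ forces $x_{T_j}$.

Keep the event that either $j$ does not jump and $x_0$ forces $x_{T_j}$, or $j$ jumps as in the first case. This event has probability $O(\eta)$. The final law of the sample, restricted to it, is within $o(\eta)$ of a multiple of a law in $\mathcal L(x_0)$. By (6), its mass on "another token is away, or $q_j\notin X$", divided by $\eta$, vanishes as $\chi\to0$.

Remove the atom at $x_0$ by retrying. Unless the remaining mass is negligible, the normalized law approaches the laws in $\mathcal L(x_0)$ that put $j$ in $X\setminus\{i\}$ and everyone else at home. As $n\to\infty$, their leader marginals approach $\Gamma_X(i,\{(l,l):l\in X\})$.

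So this contribution is negligibly far from a nonnegative multiple of an isolation drift. Since $\mathcal K(X)$ is closed, (a) follows. ∎

### A.5 Proof of Thm. 9

**Soundness.** Clearly $V\ge\varphi$, and the law of $M_{\sigma,o}$ is realizable. A reversible $A$ is realized by drawing destinations and forcing them. Conversely, a population near $dA$ can be colored in the proportions $d(i)A(i,q)$ and sent home. So $V$ satisfies rules 1 and 2.

For an isolation drift, treat the tokens at $i$ as leaders in turn, each with probability $\varepsilon$. This realizes $I+\varepsilon G$.

For a deviation drift, realize $A$ and broadcast $(1-\varepsilon)a+\varepsilon b$. If nobody draws $b$, return home. If exactly one token does, treat it as the leader. On a fixed population, this agrees with independent moves by $I+\varepsilon G$ up to $O(\varepsilon^2)$.

In both cases, recolor tokens by their current states, repeat $\lfloor t/\varepsilon\rfloor$ times and let $\varepsilon\to0$. This realizes $e^{tG}$ and gives rule 3.

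**Completeness.** Let $f\ge\varphi$ be continuous and satisfy the rules. Suppose that $V>f$ somewhere. Approximating $\varphi$ uniformly from below, we may assume it is a polynomial. By (1), $V$ is then *semiconvex*: adding a multiple of $\|d\|_2^2$ makes it convex.

Let $\mathcal C(X)$ consist of the laws in $\mathcal S(X)$ with $\mathbb Ef(dA)\le f(d)$ for all $d\in\mathcal D(X)$. These sets are compact and convex, and are closed under restriction and composition. They contain the laws in the three rules. By the Lie product formula, they contain $e^{tG}$ for all $G\in\mathcal K(X)$.

Call a law in $\mathcal C(\operatorname{supp}z)$ *optimal at $z$* if $\mathbb EV(zA)=V(z)$. Call $z$ *basic* if:

- no optimal law lowers the expected size of its support; and
- every optimal law can be followed by optimal laws that return to $z$ almost surely.

**Step 1: From every configuration, some optimal law leads almost surely to basic ones.** The pairs consisting of $z$ and the law of $zA$, for optimal laws, form a compact set with convex fibers. Applying optimal laws pointwise therefore defines a closed preorder on the probability measures on $\mathcal D(Q)$. By compactness and Zorn's lemma, every Dirac measure leads to a compact equivalence class that cannot be left.

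In this class, choose $\nu$ to minimize lexicographically the integrals of $|\operatorname{supp}z|$, of the coordinates of $z$, and of $\|z\|_2^2$. The first function is lower semicontinuous, so $\nu$ exists. For $\nu$-almost every $z$, no optimal law lowers this tuple lexicographically.

Any measurable choice of optimal laws can be continued to a kernel that preserves $\nu$. Comparing the integrals in order, this kernel preserves the whole tuple at almost every $z$. It thus has mean $z$ and variance zero. So almost every $z$ is basic.

**Step 2: Choosing a face.** Optimal laws do not lower the expectation of $V-f$. Hence some basic $z$ has $V(z)>f(z)$. Choose one whose support $X$ has the largest size $k$.

By Lem. 17(d), optimal laws at $z$ are concentrated on reversible matrices. Every reversible $X$-matrix has rows with disjoint supports. Otherwise its support would contain a non-injective map, which would be optimal and would shrink the support of $z$.

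Let $\rho(A)$ be the distance from $A$ to the reversible $X$-matrices. Fix $\theta_0<1/6$ so small that:

- if $y\in\mathcal D(X)$, $\|y-z\|\le\theta_0$ and $\rho(A)\le2\theta_0$, then $y$ has support $X$ and $V(yA)>f(yA)$;
- if $B$ is square and $\|B-I\|\le3\theta_0$, then $\frac12\le\det B\le1-\frac14\|B-I\|$.

Given such a $y$ and any $X$-matrix $A$, we *normalize* $A$ as follows. Apply Step 1 at $yA$, obtaining $A'$ with $yA'$ basic. If $\rho(A')>2\theta_0$, output $A'$.

Otherwise, by the choice of $k$, the matrix $A'$ has at most $k$ nonzero columns. There is then exactly one in each row support of a nearest reversible matrix. These columns define a reversible bijection $\pi$ with $\|A'-\pi\|=\rho(A')$. Output $A'\pi^{-1}$.

Normalization uses only optimal laws. Its output $P$ either has $\rho(P)>2\theta_0$, or is square with $\rho(P)=\|P-I\|\le2\theta_0$.

**Step 3: A point where change has a linear cost.** Let $\operatorname{vol}A$ be the sum of the absolute values of the $k\times k$ minors of $A$. By the Cauchy–Binet formula, $\operatorname{vol}(AB)\le\operatorname{vol}A\le1$. For square $P$ we have $\operatorname{vol}(PB)=|\det P|\operatorname{vol}B$.

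Put $g(A)=1-\operatorname{vol}A+\mathbf 1[\rho(A)\ge\theta_0]$, which is upper semicontinuous. For $\varepsilon>0$, maximize
$$\int\big(V(z'A)+\varepsilon g(A)\big)\,d\mu(A)-\|z'-z\|_2^2/\varepsilon$$
over $z'\in\mathcal D(X)$ and $\mu\in\mathcal C(X)$. As $\varepsilon\to0$, we have $z'\to z$, and every limit of maximizing laws is optimal at $z$. So $\rho(A)\to0$ in probability.

Normalizing the outcomes with $\rho(A)<\theta_0$ does not lower the objective. For small $\varepsilon$ we may thus assume that $\|z'-z\|\le\theta_0/2$, and that with positive probability the outcome is a square $P_0$ with $\|P_0-I\|\le\theta_0/2$. For almost every such $P_0$, the point $y=z'P_0$ has two properties.

*First, $V$ restricted to $\mathcal D(X)$ is differentiable at $y$.* The function $d\mapsto\int V(dA)\,d\mu$ is touched from above at $z'$ by a quadratic. For each semiconvex integrand, the one-sided derivatives in opposite directions have a nonnegative sum. These sums must vanish almost surely along a basis of directions, which gives differentiability of $d\mapsto V(dP_0)$. The matrix $P_0$ is invertible.

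*Second, composing $P_0$ with a law in $\mathcal C(X)$ cannot improve the objective.* Expanding $g(P_0B)-g(P_0)$ gives $\gamma>0$ such that
$$\mathbb EV(yB)\le V(y)-\gamma\,\mathbb E\|B-I\|.\tag{7}$$
This holds for every law in $\mathcal C(X)$ under which, almost surely, either $\rho(B)\ge\frac32\theta_0$, or $B$ is square and within $3\theta_0$ of $I$.

**Step 4: The first irreversible change.** Run nearly optimal schedulers on populations in $X$ converging to $y$, with empirical matrices $\hat A_t$. Fix a small $e>0$. Let $\tau$ be the first round in which the scheduler stops, or the drawn frequencies satisfy $\rho(\hat A_\tau M_{\hat\sigma,o})\ge e$ for some $o$.

Then $\rho(\hat A_\tau)=O(\sqrt e)$ surely. Indeed, in the preceding round, $\hat AM_{\hat\sigma,o}$ had mass less than $e$ per row outside some reversible pattern. Suppose a token of color $i$ at $q$ could move outside that pattern by action $a$. Then $\hat A(i,q)\hat\sigma(a)=O(e)$, and the fraction of such tokens is $O(\min\{\hat A(i,q),\hat\sigma(a)\})=O(\sqrt e)$.

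By the choice of $\theta_0$, the difference $V-\varphi\ge V-f$ at time $\tau$ is bounded below by a positive constant. Nearly optimal schedulers therefore stop at $\tau$ with probability $o(1)$.

Complete round $\tau$ and pass to a weak limit. We obtain a realizable law of $A=A^\circ M_{\sigma,o}$, where $o\sim p$ is independent of $(A^\circ,\sigma)$, with
$$\rho(A^\circ)=O(\sqrt e),\qquad\mathbb P(\rho(A)\ge e)>0,\qquad\mathbb EV(yA)=V(y).$$
Normalize $A$ to $P=AB$, and put $D=\|P-I\|$ and $\eta=\mathbb ED$. Then $\mathbb EV(yP)=V(y)$. Also $\eta>0$, by Lem. 17(d).

Restrict $A^\circ$ to the support of a nearest reversible matrix and rescale its rows, obtaining $\tilde A$. The law of $\tilde P=\tilde AM_{\sigma,o}B$ lies in $\mathcal C(X)$. We have $\tilde P\le2P$ entrywise and $\|\tilde P-P\|\le e'=O(\sqrt e)$. Hence $\|\tilde P-P\|\le\min(e',3D)$.

For small $e$, inequality (7) applies to $\tilde P$. It gives $\gamma\,\mathbb E\|\tilde P-I\|\le L\,\mathbb E\|\tilde P-P\|$. So, with a constant $C$ independent of $e$ and $\theta$,
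$$\eta\le C\,\mathbb E\min(e',D)\le C\,\mathbb E[D;D\le\theta]+Ce'\eta/\theta.\tag{8}$$

**Step 5: Contradiction.** Let $e\to0$. By (8), $\eta\to0$, so Lem. 10 gives $G\in\mathcal K(X)$. By (8) again, $G\ne0$.

Split the identity $\mathbb E[V(yP)-V(y)]=0$ at $D=\theta$ and divide by $\eta$. Differentiability at $y$ and Lem. 10(b) give $\nabla V(y)\cdot yG\ge0$. But (7) for $B=e^{tG}$, with $t\to0$, gives $\nabla V(y)\cdot yG\le-\gamma\|G\|<0$. This contradiction proves $f\ge V$. ∎

### A.6 Proofs for Sec. 5

**Proof of Thm. 13.** By Prop. 5, $V(d)$ is the infimum of the computable numbers
$$v(x)+L\|\hat x-d\|+L\sqrt{|Q|/N}.$$

For lower bounds, write each instance of a rule as $f(d')\ge\mathbb Ef(d'')$, using both directions of rule 2. Put $f_0=\varphi$ and
$$f_{j+1}(d)=\max\Big(f_j(d),\ \sup_{\text{instances}}\big(\mathbb Ef_j(d'')-L\|d-d'\|\big)\Big).$$
Each $f_j$ is $L$-Lipschitz and at most $V$. The limit satisfies the rules, so it equals $V$ by Thm. 9. By Lems. 11 and 12, the instances can be approximated effectively. We can thus enumerate lower bounds converging to $V(d)$. Run both enumerations until they are within $\varepsilon$.

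For $N_0$, search for $n$ such that $2L\sqrt{|Q|/n}<\varepsilon/2$ and $v(y)<V(\hat y)+\varepsilon/2$ for all $y\in Q^n$. The search ends by Prop. 5. For $N\ge n$, a random $n$-token sample $y$ of $x$ gives
$$v(x)\le\mathbb Ev(y)+L\sqrt{|Q|/n}\le V(\hat x)+\varepsilon.$$
The opposite bound is in Prop. 5. ∎

**Proof of Cor. 14.** Take $\varphi=\max(0,1-\operatorname{dist}(\cdot,H)/\varepsilon)$. By Thm. 13, compute $N_0$ and a rational $c$ with $|v(x)-c|<\varepsilon/2$ for all the populations concerned. Select the first statement if $c\ge\xi-\varepsilon/2$, and the second otherwise. ∎

**Proof of Prop. 15.** It is undecidable whether a probabilistic automaton accepts some word with probability above $\frac12$ [10, Thm. 1]. Modify each letter so that it first sends a token to a new sink with probability $\frac12$. Let the payoff per token be $1$ at accepting states, $\frac12$ at the sink, and $0$ elsewhere.

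Stopping by round $t$ changes every finite or fluid value by at most $2^{-t}$. For a fixed horizon, the finite values converge to the fluid value, by the law of large numbers and backward induction. By multilinearity, Dirac broadcasts suffice for the fluid. Hence
$$V_\varphi(d)=\tfrac12+\sup_w2^{-|w|}\big(\mathbb P(w\text{ is accepted})-\tfrac12\big),$$
which exceeds $\frac12$ exactly when such a word exists. ∎
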